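\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Limits of position estimation from a single direction output\\ and partial velocity measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A persistently exciting direction, together with a velocity known up to a constant bias, determines the position of an object in $\R^n$. We ask how much of the velocity is needed. The motions considered are bounded, have bounded acceleration, and have range and speed bounded away from zero. With an unknown constant bias, every $C^1$ velocity sensor with fewer than $n$ channels gives identical data on two periodic motions whose ranges differ by an arbitrarily large factor. Without bias, no smooth scalar sensor admits a causal observer that converges on all motions, yet the speed alone suffices if the estimate may be delayed. If one waits until the direction has travelled a further angle $\Theta$, the least worst-case asymptotic relative error is exactly $e^{-2\Theta}$. Under a time-varying bias of at most $\nu<1$ times the measured speed, it is exactly $(\nu+e^{-2\Theta})/(1+\nu e^{-2\Theta})$. Finally, with exact speed, unlimited delay and fixed, sufficiently wide bounds on the motion, direction noise of size $\varepsilon$ causes a worst-case error of exact order $\varepsilon^{2/3}$.
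\end{abstract}

\section{Introduction}

A single direction measurement carries no information on scale, which must come from a second sensor. Batista, Silvestre and Oliveira \cite{BSO} obtain it from a biased velocity measurement by Kalman filtering. Le~Bras, Hamel, Mahony and Samson \cite{LHMS} propose a constant-gain filter for the unbiased case and a cascade of two such filters for a constant bias, assuming a persistently exciting direction. Hamel and Samson \cite{HS} prove global exponential convergence of Riccati observers under the same excitation condition. Later designs use biased inertial measurements and weaker excitation \cite{YJM}.

All these designs rely on a full velocity or acceleration vector. A speed log or an odometer supplies only a scalar. The speed is also all that remains of a body-frame velocity when the attitude of the object is unknown and arbitrary, a natural situation in the relative localization problems raised at the end of \cite{LHMS}. For attitude estimation, vector measurements have recently been replaced by scalar ones \cite{Melis}. Here we ask how far the velocity measurement of \cite{LHMS,HS} can be reduced. For bounded motions with bounded acceleration, and with range and speed bounded away from zero, we prove the following.
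\begin{itemize}
\item With an unknown constant bias, no channel can be removed. This holds for every $C^1$ sensor and every estimator, even one that sees the entire future (Theorem~\ref{th:channels}).
\item Without bias, no smooth scalar sensor admits a causal observer that converges on all motions (Theorem~\ref{th:scalar}).
\item Without bias, the speed nevertheless suffices for delayed estimation. We compute the minimax error exactly, for every angular lag and every relative bound $\nu<1$ on a time-varying bias (Theorem~\ref{th:minimax}).
\item With exact speed, unlimited lag and fixed, sufficiently wide bounds on the motion, the optimal error under direction noise $\varepsilon$ has order $\varepsilon^{2/3}$ (Theorem~\ref{th:noise}). With the full velocity it is $O(\varepsilon)$.
\end{itemize}
The lower bound on the speed is not assumed in \cite{LHMS}. It strengthens our negative results, and it cannot be dropped from the positive ones (Remark~\ref{rem:stop}).

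The closest earlier work on direction and speed comes from computer vision, where a curve of known arc length is reconstructed from one image. Gallardo \emph{et al.} \cite{Flat,Curves} show that this reconstruction is not unique. Casillas-Perez \emph{et al.} \cite{CP} study the equation $\rho'^2+\rho^2=U(\theta)$. They describe the branching of solutions where the range is stationary and prove uniqueness of the solution of maximal depth. Maximizing depth under an inextensibility constraint goes back to Perriollat, Hartley and Bartoli \cite{PHB}. We borrow both the branching mechanism and the maximum-depth estimate from these works. Lemma~\ref{lem:comparison} is a quantitative comparison principle in the spirit of \cite{CL}, and the two-point arguments are standard in optimal recovery \cite{MR}. To our knowledge, the optimal constant in that lemma, the minimax formula, the noise exponent and the lower bounds for general sensors are new.

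Section~\ref{sec:problem} sets up the problem and proves the results on general sensors. Section~\ref{sec:design} constructs the optimal estimator from direction and speed. Section~\ref{sec:noise} treats noise, and Section~\ref{sec:conclusion} states what remains open. Three technical lemmas are proved in the Appendix.

\section{Problem description}\label{sec:problem}

Let $n\ge2$ and consider
\begin{equation}\label{eq:system}
\dot x=v+a,\qquad y=\frac{x}{|x|},\qquad z=h(v).
\end{equation}
The measurements are $y$ and $z$. The known map $h:\R^n\to\R^m$ is a \emph{sensor with $m$ channels}, and $a$ is an unknown bias. The case $h(v)=v$ with constant $a$ is that of \cite{LHMS}. We write $r=|x|$, $\omega=|\dot y|$ and $\pi_y=I-yy^\top$, so that
\begin{equation}\label{eq:speed}
|\dot x|^2=\dot r^2+\omega^2r^2 .
\end{equation}
The examples use $\gamma(\theta)=(\cos\theta,\sin\theta,0,\dots,0)^\top$.

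\subsection{Motions and estimators}

\begin{definition}
For $B\ge1$, let $\mathcal M_B$ be the set of $C^1$ curves $x:[0,\infty)\to\R^n$ such that $|x|$ and $|\dot x|$ take values in $[1/B,B]$ and $\dot x$ is $B$-Lipschitz. A motion is \emph{admissible} if it belongs to some $\mathcal M_B$.
\end{definition}

Admissible motions satisfy the excitation condition of \cite{LHMS,HS}.

\begin{lemma}\label{lem:pe}
For each $B$ there are $\delta,\mu>0$ such that, for all $x\in\mathcal M_B$ and $t\ge0$,
\begin{equation}\label{eq:pe}
\int_t^{t+\delta}\pi_{y(s)}\,ds\ge\mu I .
\end{equation}
Moreover, \eqref{eq:pe} implies $\int_t^{t+\delta}\omega\ge2\sqrt{\mu/\delta}$.
\end{lemma}
\begin{proof} See Appendix~A. \end{proof}

\begin{definition}
For $0\le\Theta<\infty$, let $t^+$ be the first time $t'\ge t$ with $\int_t^{t'}\omega=\Theta$. An \emph{estimator with lag $\Theta$} is any rule that computes $\hat x(t)$ from $t$ and the measurements on $[0,t^+]$. An estimator with lag $\infty$ may use the entire record. An \emph{observer} is an estimator with lag $0$. The error on a given motion is
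\[
\err=\limsup_{t\to\infty}\frac{|\hat x(t)-x(t)|}{|x(t)|}.
\]
\end{definition}

No continuity or finite memory is required of an estimator. The trivial estimate $\hat x=0$ has error $1$.

For $0<r_-\le r_+$, a unit vector $y$ and any $\hat x$, the triangle inequality gives
\begin{equation}\label{eq:two}
\max_{r\in\{r_-,r_+\}}\frac{|\hat x-ry|}{r}\ge\frac{r_+-r_-}{r_++r_-}.
\end{equation}
Conversely, the harmonic mean $\hat x=\frac{2r_-r_+}{r_-+r_+}\,y$ has relative error at most the right-hand side for every $r\in[r_-,r_+]$.

\subsection{Observability analysis}

If $h(v)=v$, the bias is constant and \eqref{eq:pe} holds, the Riccati observer of \cite[Sec.~III-B]{HS} recovers $x$ and $a$ exponentially fast. Thus $n$ channels suffice. The first theorem shows that they are necessary, however small the bias.

\begin{theorem}\label{th:channels}
Let $h:\R^n\to\R^m$ be $C^1$ with $m<n$, and let $\Lambda>1$ and $\alpha>0$. There are periodic admissible motions $x_1,x_2$ and constant biases $a_1,a_2$ of norm less than $\alpha$ that produce the same $y$ and $z$, while $|x_2(t)|\ge\Lambda|x_1(t)|$ for all $t$. Consequently, over admissible motions with such biases, every estimator has worst-case error at least $1$, whatever its lag.
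\end{theorem}

\begin{proof}
We first construct pairs of motions with equal measurements, and then adjust one bias to make them periodic.

Choose $v_0$ maximizing the rank of $Dh$ over the ball $|v|<\alpha$. This rank is constant near $v_0$ and less than $n$. By the rank theorem, there is a $C^1$ chart near $v_0$ in which $h$ does not depend on the last coordinate. Translating that coordinate by $\eta$ defines a $C^1$ map $\phi(v,\eta)$ near $(v_0,0)$ with
\[
\phi(v,0)=v,\qquad h(\phi(v,\eta))=h(v),
\]
and $\tau:=\partial_\eta\phi(v_0,0)\ne0$. Fix a unit vector $x_0\perp\tau$.

Consider the equation
\begin{equation}\label{eq:implicit}
(\Lambda+1+\eta)u+v_0-\phi(v_0+u,\eta)=w .
\end{equation}
At $(u,\eta)=(0,0)$ its left-hand side vanishes and has partial derivatives $\Lambda I$ and $-\tau$. It therefore has a local $C^1$ solution
\[
u=U(\eta,w)=\frac{\eta\tau+w}{\Lambda}+o(|\eta|+|w|).
\]
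For small $b\in\R^n$ and $\varepsilon\in\R$, let $x_1$ solve
\begin{equation}\label{eq:ode}
\dot x_1=U(\varepsilon\cos t,\ b+\varepsilon x_1\sin t),\qquad x_1(0)=x_0 .
\end{equation}
For $(b,\varepsilon)=(0,0)$ the solution is constant, so for small parameters it exists on $[0,2\pi]$. Set
\[
x_2=(\Lambda+1+\varepsilon\cos t)x_1,\quad a_1=-v_0,\quad a_2=b-v_0 .
\]
The two directions agree. By \eqref{eq:implicit}, the velocities $v_i=\dot x_i-a_i$ satisfy
\begin{align*}
v_2&=(\Lambda+1+\varepsilon\cos t)\dot x_1+v_0-(b+\varepsilon x_1\sin t)\\
&=\phi(v_1,\varepsilon\cos t).
\end{align*}
Hence $h(v_1)=h(v_2)$.

The map $G(b,\varepsilon)=x_1(2\pi)-x_0$ is $C^1$ and vanishes at $(0,0)$. At that point
\[
\partial_bG=\frac{2\pi}{\Lambda}I,\quad
\partial_\varepsilon G=\frac1\Lambda\int_0^{2\pi}\!(\tau\cos t+x_0\sin t)\,dt=0 .
\]
The implicit function theorem gives $b(\varepsilon)=o(\varepsilon)$ with $G(b(\varepsilon),\varepsilon)=0$. Since \eqref{eq:ode} is $2\pi$-periodic in $t$, the corresponding $x_1,x_2$ are periodic and $C^2$. Uniformly in $t$, we have $x_1=x_0+O(\varepsilon)$ and
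\begin{align*}
\dot x_1&=\tfrac{\varepsilon}{\Lambda}\big(\tau\cos t+x_0\sin t\big)+o(\varepsilon),\\
\dot x_2&=\tfrac{\varepsilon}{\Lambda}\big((\Lambda+1)\tau\cos t+x_0\sin t\big)+o(\varepsilon).
\end{align*}
For small $\varepsilon>0$ no position or velocity vanishes, so both motions are admissible. Also $|a_i|<\alpha$ and $|x_2|\ge\Lambda|x_1|$.

By \eqref{eq:two}, any estimator has error at least $(\Lambda-1)/(\Lambda+1)$ on one of the two motions. Letting $\Lambda\to\infty$ proves the last claim.
\end{proof}

When $a=0$, the obstruction is different: two motions with a common past can separate without any effect on the measurements. The next lemma allows us to make this separation smooth.

\begin{lemma}\label{lem:flat}
There are $C^\infty$ functions $\beta,f:\R\to[0,\infty)$, zero for $t\le0$ and positive for $t>0$, such that $f=\beta\dot f$ everywhere, and $\beta(t)=1$, $f(t)=e^{t-1}$ for $t\ge1$.
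\end{lemma}
\begin{proof} See Appendix~B. \end{proof}

\begin{lemma}\label{lem:fork}
Let $h:\R^2\to\R$ be $C^\infty$. There are $t_0>0$ and $C^\infty$ arcs $x_\pm:[-t_0,t_0]\to\R^2\setminus\{0\}$, with nonvanishing velocities, equal directions and $h(\dot x_+)=h(\dot x_-)$, such that $x_+=x_-$ on $[-t_0,0]$ and $x_+(t_0)\ne x_-(t_0)$.
\end{lemma}
\begin{proof} See Appendix~C. \end{proof}

\begin{theorem}\label{th:scalar}
Let $h:\R^n\to\R$ be $C^\infty$ and let $a=0$. There is $c>0$ such that every observer has error at least $c$ on some $C^\infty$ admissible motion.
\end{theorem}

\begin{proof}
Restrict $h$ to a plane through the origin and take the arcs of Lemma~\ref{lem:fork}. Extend each to a smooth periodic curve in the punctured plane with nonvanishing velocity. Regard these curves as loops based at the parameter $-t_0/2$. They coincide near this parameter, so every infinite concatenation of the two loops is smooth and admissible.

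Suppose that the first $j$ loops have been chosen, and let $t_j$ be the time at which the next loop reaches the parameter $t_0$. The measurements on $[0,t_j]$ do not depend on which loop comes next, so neither does $\hat x(t_j)$. By \eqref{eq:two}, one of the two choices gives a relative error at $t_j$ of at least
\[
c=\frac{|x_+(t_0)-x_-(t_0)|}{|x_+(t_0)|+|x_-(t_0)|}>0 .
\]
Make that choice for every $j$.
\end{proof}

\section{Estimator design}\label{sec:design}

From now on the measurement is the speed, $z=|v|$. Since $|v|^2$ is smooth, Theorem~\ref{th:scalar} rules out a convergent observer. We determine how much a lag helps. The key fact is that a curve seen in the same directions as $x$, and moving no faster, can be much farther away than $x$ only near an end of the observation window.

\begin{lemma}\label{lem:comparison}
Let $x$ be $C^1$ on $[t_1,t_2]$, with $x$ and $\dot x$ nowhere zero. Let $\rho\ge0$ be Lipschitz on $[t_1,t_2]$ and satisfy
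\[
\dot\rho^2+\omega^2\rho^2\le|\dot x|^2\quad\text{almost everywhere}.
\]
If $\int_{t_1}^t\omega\ge\Theta$ and $\int_t^{t_2}\omega\ge\Theta$ for some $\Theta>0$, then
\[
\rho(t)\tanh\Theta\le r(t).
\]
\end{lemma}

\begin{proof}
We may assume $\rho(t)>r(t)$. Let $J$ be the connected component of $\{\rho>r\}\subset[t_1,t_2]$ containing $t$. Put $p=\rho+r$ and $q=\rho-r$. By \eqref{eq:speed},
\begin{equation}\label{eq:pq}
\dot p\,\dot q=\dot\rho^2-\dot r^2\le-\omega^2pq\quad\text{a.e. on }J.
\end{equation}
In particular $\dot r^2\ge\omega^2pq$ almost everywhere on $J$, and hence everywhere on $J$ by continuity. At a zero of $\dot r$ in $J$ we would have $\omega=0$ and thus $\dot x=0$. So $\dot r$ has constant sign on $J$. The statement is invariant under time reversal, and we may assume $\dot r<0$.

By \eqref{eq:pq}, $|\dot\rho|\le-\dot r$, so $\dot q\ge0\ge\dot p$ almost everywhere on $J$. The inequality of arithmetic and geometric means then gives
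\[
\frac{d}{dt}\log\frac qp=\frac{\dot q}{q}-\frac{\dot p}{p}
\ge2\sqrt{\frac{-\dot p\,\dot q}{pq}}\ge2\omega .
\]
Since $\log(q/p)$ is locally Lipschitz on $J$, the ratio $q/p$ is nondecreasing there. It cannot tend to zero at the right end of $J$, so $t_2\in J$. Integrating,
\[
1>\frac{q(t_2)}{p(t_2)}\ge e^{2\Theta}\,\frac{q(t)}{p(t)} .
\]
At time $t$ we conclude that $r/\rho=(1-q/p)/(1+q/p)\ge\tanh\Theta$.
\end{proof}

The next lemma shows that the constant $\tanh\Theta$ is optimal, even for two smooth motions that share their entire past.

\begin{lemma}\label{lem:extremal}
Let $0\le\Theta<\infty$ and $0<\kappa<e^{-2\Theta}$. There are positive $C^\infty$ functions $R_\pm$ on $\R$, equal to $1$ outside $(0,\Theta+2)$, such that
\[
\dot R_+^2+R_+^2=\dot R_-^2+R_-^2\quad\text{on }(-\infty,\Theta+1]
\]
and $R_+(1)/R_-(1)=(1+\kappa)/(1-\kappa)$.
\end{lemma}

\begin{proof}
With $\beta,f$ from Lemma~\ref{lem:flat}, set
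\[
p(t)=\exp\Big(-\int_0^t\beta\Big),\quad q=\kappa\,p(1)f,\quad R_\pm=p\pm q .
\]
Then $\dot p\,\dot q=-p\beta\dot q=-pq$, which is the required identity. The ratio $q/p$ is zero for $t\le0$, is nondecreasing, and equals $\kappa e^{2(t-1)}$ for $t\ge1$. This gives the value of $R_+(1)/R_-(1)$, and shows that $R_\pm>0$ up to a time slightly beyond $\Theta+1$. After $\Theta+1$, join each function to the constant $1$ with a smooth cutoff.
\end{proof}

The estimator is built on the largest range allowed by the measured speed:
\begin{equation}\label{eq:rbar}
\bar r(t)=\sup\big\{\rho(t):\ \dot\rho^2+\omega^2\rho^2\le z^2\text{ a.e. on }[0,t^+]\big\},
\end{equation}
where $\rho$ ranges over nonnegative Lipschitz functions. This is a convex program whose data are the measurements on $[0,t^+]$.

Fix $0\le\nu<1$. Consider all admissible motions and all continuous biases with
\begin{equation}\label{eq:nu}
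|a(t)|\le\nu|v(t)|\quad\text{for all }t .
\end{equation}
Let $\mathcal E(\Theta,\nu)$ be the infimum, over estimators with lag $\Theta$, of the supremum of $\err$ over this class. Define $\mathcal E_c(\Theta,\nu)$ in the same way with constant biases only.

\begin{theorem}\label{th:minimax}
Let $0\le\Theta\le\infty$, $0\le\nu<1$ and $E=e^{-2\Theta}$. Then
\begin{equation}\label{eq:main}
\max\{\nu,E\}\le\mathcal E_c(\Theta,\nu)\le\mathcal E(\Theta,\nu)=\frac{\nu+E}{1+\nu E}.
\end{equation}
The infimum defining $\mathcal E$ is attained. For $0<\Theta<\infty$ it is attained by
\begin{equation}\label{eq:estimator}
\hat x(t)=\frac{(1-\nu^2)(1-E)}{1+\nu E}\;\bar r(t)\,y(t),
\end{equation}
whose relative error is at most $\mathcal E(\Theta,\nu)$ as soon as $\int_0^t\omega\ge\Theta$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $0<\Theta<\infty$ and $\int_0^t\omega\ge\Theta$. By \eqref{eq:nu},
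\[
(1-\nu)z\le|\dot x|\le(1+\nu)z .
\]
Hence $r/(1+\nu)$ is feasible in \eqref{eq:rbar}. Moreover, Lemma~\ref{lem:comparison} applies on $[0,t^+]$ to $(1-\nu)\rho$ for every feasible $\rho$. Therefore
\[
(1-\nu)\frac{1-E}{1+E}\,\bar r(t)\le r(t)\le(1+\nu)\,\bar r(t).
\]
Call these bounds $r_-$ and $r_+$. The estimate \eqref{eq:estimator} is their harmonic mean times $y$, and
\[
\frac{r_+-r_-}{r_++r_-}=\frac{\nu+E}{1+\nu E}.
\]
For $\Theta=0$, take $\hat x=0$. For $\Theta=\infty$, use at time $t$ the estimate \eqref{eq:estimator} with lag $\int_0^t\omega$, which tends to infinity by Lemma~\ref{lem:pe}.

\emph{Lower bound for finite lag.} Fix an estimator with lag $\Theta<\infty$. Take $\kappa$ and $R_\pm$ as in Lemma~\ref{lem:extremal}, and put $T=\Theta+2$. For a sequence of signs $\sigma=(\sigma_0,\sigma_1,\dots)$, define
\[
\xi_\sigma(t)=R_{\sigma_j}(t-jT)\,\gamma(t),\qquad jT\le t\le(j+1)T .
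\]
This is a smooth admissible motion with $\omega=1$. The two solutions of \eqref{eq:system} given by
\begin{equation}\label{eq:scaled}
x=(1\pm\nu)\xi_\sigma,\qquad v=\dot\xi_\sigma,\qquad a=\pm\nu v
\end{equation}
satisfy \eqref{eq:nu} and produce the same measurements.

Let $t_j=jT+1$, so that $t_j^+=jT+1+\Theta$. By Lemma~\ref{lem:extremal} and \eqref{eq:speed}, the measurements on $[0,t_j^+]$ depend only on $\sigma_0,\dots,\sigma_{j-1}$. The same is true of $\hat x(t_j)$. Apply \eqref{eq:two} to the ranges $(1-\nu)R_-(1)$ and $(1+\nu)R_+(1)$. It allows us to choose $\sigma_j$ recursively so that $\hat x(t_j)$ has relative error at least
\[
\frac{\nu+\kappa}{1+\nu\kappa}
\]
with respect to the point $(1+\sigma_j\nu)\xi_\sigma(t_j)$.

One of the two signs occurs infinitely often in $\sigma$. With that sign in \eqref{eq:scaled}, we get $\err\ge(\nu+\kappa)/(1+\nu\kappa)$. Letting $\kappa\uparrow E$ proves the formula for $\mathcal E$ at finite lag. The construction with $\nu=0$ has zero bias, so it also gives $\mathcal E_c(\Theta,\nu)\ge E$ for every $\nu$.

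\emph{Lower bound for constant bias.} Let
\[
x_\pm=(1\pm\nu\cos t)\gamma(t),\qquad a_\pm=\pm\nu\,(0,1,0,\dots,0)^\top .
\]
These motions are admissible. Since $a_\pm=\pm\nu(\gamma\sin t+\dot\gamma\cos t)$,
\[
v_\pm=\dot x_\pm-a_\pm=\dot\gamma\mp2\nu\gamma\sin t .
\]
Thus $|v_+|=|v_-|\ge1$, so the measurements agree and \eqref{eq:nu} holds. At multiples of $2\pi$ the ranges are $1\pm\nu$. By \eqref{eq:two}, $\mathcal E_c(\Theta,\nu)\ge\nu$ for every lag. As $\mathcal E_c\le\mathcal E$, this also settles the case $\Theta=\infty$.
\end{proof}

The bounds in \eqref{eq:main} coincide if $\nu=0$, $\Theta=0$ or $\Theta=\infty$. In particular, without bias no observer improves on $\hat x=0$ in the worst case, although the direction in the examples rotates uniformly. A lag of a quarter turn reduces the error to $e^{-\pi}<4.4\%$, and a half turn to $e^{-2\pi}<0.2\%$. By Lemma~\ref{lem:pe}, a delay of $N$ windows of length $\delta$ allows an error of at most $\exp(-4N\sqrt{\mu/\delta})$. For a given lag, the estimator \eqref{eq:estimator} needs no knowledge of $B$, $\delta$ or $\mu$.

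\begin{remark}\label{rem:stop}
Persistent excitation alone does not suffice if the object may stop. Let $a=0$ and $\theta(t)=\theta_0(2+\sin t)$ with $\theta_0>0$. The motions $\gamma(\theta)\cosh\theta$ and $\gamma(\theta)\sinh\theta$ are periodic and avoid the origin. They have the same direction, which satisfies \eqref{eq:pe}, and the same speed $|\dot\theta|\sqrt{\cosh2\theta}$. The ratio of their ranges is at least $\coth3\theta_0$, which is arbitrarily large.
\end{remark}

\section{Measurement noise}\label{sec:noise}

Suppose now that $a=0$ and that the measured direction is a unit vector $y_m$ with $|y_m-y|\le\varepsilon$. When the full velocity is available, the filter $\dot{\hat x}=v-k\pi_{y_m}\hat x$ of \cite{LHMS} has error $O(\varepsilon)$ on $\mathcal M_B$. Indeed, $y_m$ is persistently exciting for small $\varepsilon$, and the noise enters the exponentially stable error equation through the term $k\pi_{y_m}x=O(\varepsilon)$.

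With the speed alone, linear dependence on $\varepsilon$ is impossible. Let $\mathcal N_B(\varepsilon)$ be the infimum, over estimators that see the entire record of $(y_m,|v|)$, of the supremum of $\err$ over $x\in\mathcal M_B$ and all such $y_m$.

\begin{theorem}\label{th:noise}
For each $B\ge3$ there are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,
\[
c\,\varepsilon^{2/3}\le\mathcal N_B(\varepsilon)\le C\varepsilon^{2/3}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let the estimator return any motion in $\mathcal M_B$ that is consistent with the data. We must compare two motions $x_1,x_2\in\mathcal M_B$ with the same speed $z$ and $|y_1-y_2|\le2\varepsilon$. Below, $K$ denotes constants that depend only on $B$. Put
\[
\ell_i=\log r_i,\qquad w=\ell_1-\ell_2,\qquad d=\limsup_{t\to\infty}w(t).
\]
Since $|x_1-x_2|/r_2\le|e^w-1|+2\varepsilon$, and the two motions can be exchanged, it suffices to prove $d\le K\varepsilon^{2/3}$. Assume $d>0$.

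Shift time along a sequence on which $w\to d$, and apply the Arzel\`a--Ascoli theorem. This yields two motions on all of $\R$ with the same properties and with $w\le w(0)=d$. The functions $\dot\ell_i$ and $\dot y_i$ are bounded by $K$ and $K$-Lipschitz. Hence $D=d-w$ satisfies $0\le D(t)\le Kt^2$. Put $g=\dot\ell_1+\dot\ell_2$. Reversing time if necessary, we may assume $g(0)\le0$.

By \eqref{eq:speed}, $\dot\ell_i^2+|\dot y_i|^2=z^2/r_i^2$. Subtracting these two identities gives
\begin{equation}\label{eq:difference}
(e^{2w}-1)\frac{z^2}{r_1^2}=\dot Dg+(\dot y_2-\dot y_1)^\top(\dot y_1+\dot y_2).
\end{equation}
As $e^{2w}-1\ge2(d-D)$, the left-hand side is at least $2dB^{-4}-Kt^2$. Integrate \eqref{eq:difference} over $[0,H]$, where $0<H\le1$. Since $g(H)\le KH$,
\[
\int_0^H\dot Dg=D(H)g(H)-\int_0^HD\dot g\le KH^3 .
\]
A second integration by parts, using $|y_2-y_1|\le2\varepsilon$, bounds the integral of the last term in \eqref{eq:difference} by $K\varepsilon$. Therefore $dH\le K(H^3+\varepsilon)$. Take $H=\varepsilon^{1/3}$.

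\emph{Lower bound.} We compare the unit circle $x_1=\gamma(t)$ with a slightly smaller circle carrying ripples. For small $H>0$ and $0\le d\le H^2$, set
\[
r=1-d+H^2\sin\frac tH,\qquad\dot\theta=\frac{\sqrt{1-\dot r^2}}{r},\qquad\theta(0)=0,
\]
and $x_2=r\gamma(\theta)$. Both motions have speed $1$. Uniformly in $t$ and $d$,
\[
\dot\theta=1+d-H^2\sin\frac tH-\frac{H^2}2\cos^2\frac tH+O(H^4).
\]
The mean of $\dot\theta$ over its period $2\pi H$ is $1+d-H^2/4+O(H^4)$. By the intermediate value theorem, it equals $1$ for some $d\in(0,H^2)$. For this $d$, the function $\theta(t)-t$ is $2\pi H$-periodic with derivative $O(H^2)$. Hence $|\theta(t)-t|\le K_0H^3$ for an absolute constant $K_0$.

Moreover $|\ddot r|\le1$ and $\dot r,\ddot\theta=O(H)$, so $|\ddot x_2|\le2+O(H)$. Thus both motions belong to $\mathcal M_3$ for small $H$. Choose $H$ with $K_0H^3=\varepsilon$. The record $y_m=\gamma(t)$, $z=1$ is then consistent with both motions. Once per period, $r\le1-H^2$. By \eqref{eq:two}, every estimator has error at least $H^2/2$ on one of the two motions.
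\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For the constant-bias problem of \cite{LHMS}, the least number of channels of a $C^1$ velocity sensor is exactly $n$. Without bias, the speed alone suffices on admissible motions. The price is a delay, given exactly by Theorem~\ref{th:minimax}, and a greater sensitivity to direction noise.

Two questions are not settled here. For a constant bias with $\nu>0$ and $0<\Theta<\infty$, the bounds \eqref{eq:main} determine $\mathcal E_c$ only within a factor of two. For causal observers without bias, Theorem~\ref{th:scalar} shows that both channels are needed in the plane, but for $n\ge3$ it leaves open the sensors with $2\le m<n$.

\appendix

\subsection{Proof of Lemma~\ref{lem:pe}}

The set $\mathcal M_B$ is invariant under forward time shifts. If the first claim fails, there are $x_j\in\mathcal M_B$ and unit vectors $b_j$ with $\int_0^j|\pi_{y_j}b_j|^2\le1/j$. Along a subsequence, $b_j\to b$ and $x_j\to x\in\mathcal M_B$ in $C^1$ on compact intervals. Then $\pi_yb\equiv0$, so $x$ stays on the line $\R b$. Its velocity is continuous and has norm at least $1/B$, so it cannot reverse. Hence $x$ is unbounded, a contradiction.

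For the second claim, let $L=\int_t^{t+\delta}\omega$, and let $b$ be the point that divides the path of $y$ on $[t,t+\delta]$ into two parts of equal length. On this interval $|\pi_yb|\le|b-y|\le L/2$. So \eqref{eq:pe} gives $\mu\le\delta L^2/4$.

\subsection{Proof of Lemma~\ref{lem:flat}}

Choose a smooth $\beta$ that is zero for $t\le0$, positive for $t>0$, equal to $e^{-1/t}$ for small $t>0$, and equal to $1$ for $t\ge1$. Set $f=0$ for $t\le0$ and
\[
f(t)=\exp\int_1^t\frac{ds}{\beta(s)}\qquad(t>0).
\]
Only smoothness at $0$ needs checking. For small $t>0$, the contribution of $[t,2t]$ to the integral gives $f(t)\le\exp(-te^{1/(2t)})$. There, each derivative of $f$ equals $f$ times a polynomial in $1/t$ and $e^{1/t}$. Hence all derivatives tend to zero as $t\downarrow0$.

\subsection{Proof of Lemma~\ref{lem:fork}}

On the open set $\Omega=\{\nabla h\ne0\}$, let $\psi$ be the locally defined angle of the tangent to the level curves of $h$. Take $\beta,f$ from Lemma~\ref{lem:flat}.

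\emph{Case 1: $d\psi\ne0$ somewhere in $\Omega$.} By continuity, $d\psi(u_0)\ne0$ at some $u_0\in\Omega\setminus\{0\}$. Choose a linear function $\chi$ with $d\chi$ independent of $d\psi(u_0)$. Near $u_0$, define
\[
\tau=e^{\chi}(\cos\psi,\sin\psi)^\top .
\]
This vector field is tangent to the level curves, and $D\tau(u_0)$ is invertible. Its flow preserves $h$ and has the form $\phi(u,\eta)=u+\eta S(u,\eta)$, where $S$ is smooth and $S(u,0)=\tau(u)$.

At $t=0$, the equation
\[
S(u,\dot f(t))-\beta(t)u=\xi
\]
reduces to $\tau(u)=\xi$. It therefore has a smooth solution $u=U(t,\xi)$ near $(0,\tau(u_0))$, with $U(0,\tau(u_0))=u_0$. Let $x_-$ solve $\dot x_-=U(t,x_-)$ with $x_-(0)=\tau(u_0)$, and put $x_+=(1+f)x_-$. Writing $u=\dot x_-$ and using $f=\beta\dot f$, we obtain
\[
\dot x_+=u+\dot f\,(\beta u+x_-)=u+\dot f\,S(u,\dot f)=\phi(u,\dot f).
\]
Thus $h(\dot x_+)=h(\dot x_-)$. Since $\tau(u_0)\ne0$ and $u_0\ne0$, the other requirements hold for small $t_0$.

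\emph{Case 2: $\psi$ is locally constant on $\Omega$.} Let $u\in\Omega$, and let $\tau$ be a unit vector orthogonal to $\nabla h(u)$. Consider the set of points of the line $u+\R\tau$ at which the gradient equals $\nabla h(u)$. This set is closed. It is also open in the line: near each of its points $\partial_\tau h=0$, and hence $\partial_\tau\nabla h=0$. So $\nabla h$ is constant along the whole line.

Two such lines must be parallel. Otherwise, at their intersection, a nonzero gradient would be orthogonal to two independent vectors. Hence there is a single unit vector $\tau$ with $\partial_\tau h=0$ on all of $\R^2$; this also holds if $\Omega$ is empty. Then $h$ is constant on $\R\tau$, and the arcs
\[
x_-=(1+t)\tau,\qquad x_+=(1+t+f(t))\tau,\qquad|t|\le\tfrac12,
\]
have the required properties.

\begin{thebibliography}{99}

\bibitem{BSO} P.~Batista, C.~Silvestre, and P.~Oliveira, ``Globally exponentially stable filters for source localization and navigation aided by direction measurements,'' \emph{Systems \& Control Letters}, vol.~62, 2013.

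\bibitem{LHMS} F.~Le~Bras, T.~Hamel, R.~Mahony, and C.~Samson, ``Observer design for position and velocity bias estimation from a single direction output,'' arXiv:1503.07680, 2015.

\bibitem{HS} T.~Hamel and C.~Samson, ``Riccati observers for position and velocity bias estimation from either direction or range measurements,'' arXiv:1606.07735, 2016.

\bibitem{YJM} B.~Yi, C.~Jin, and I.~R. Manchester, ``Globally convergent visual-feature range estimation with biased inertial measurements,'' arXiv:2112.12325, 2021.

\bibitem{Melis} A.~Melis, T.~Bouazza, H.~Alnahhal, S.~Benahmed, S.~Berkane, and T.~Hamel, ``Scalar-measurement attitude estimation on SO(3) with bias compensation,'' arXiv:2603.02478, 2026.

\bibitem{Flat} M.~Gallardo, D.~Pizarro, A.~Bartoli, and T.~Collins, ``Shape-from-template in Flatland,'' in \emph{Proc. IEEE Conf. Computer Vision and Pattern Recognition}, 2015, pp.~2847--2854.

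\bibitem{Curves} M.~Gallardo, D.~Pizarro, T.~Collins, and A.~Bartoli, ``Shape-from-template with curves,'' \emph{Int. J. Computer Vision}, vol.~128, 2020.

\bibitem{CP} D.~Casillas-Perez, D.~Pizarro, A.~Bartoli, and M.~Mazo, ``Solutions of quadratic first-order ODEs applied to computer vision problems,'' arXiv:1710.04265, 2017.

\bibitem{PHB} M.~Perriollat, R.~Hartley, and A.~Bartoli, ``Monocular template-based reconstruction of inextensible surfaces,'' \emph{Int. J. Computer Vision}, vol.~95, 2011.

\bibitem{CL} M.~G. Crandall and P.-L. Lions, ``Viscosity solutions of Hamilton--Jacobi equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~277, pp.~1--42, 1983.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.

\end{thebibliography}
\end{document}
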